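# The Battery Exponent of Non-Linear Age-of-Information with an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a transmitter with Poisson status packets of rate $\lambda$, Poisson energy arrivals of rate $r$, battery capacity $B$ and negligible service time. Under work-conserving FCFS and LCFS, the age penalty caused by the finite battery is known to decay as $\theta^B$, where $\theta=\lambda/r<1$, for linear, exponential and step penalties. This paper asks whether any scheduler can do better. For non-decreasing penalties satisfying an exponential growth bound, the answer depends only on the *grace period*, the age up to which no penalty is charged. Without a grace period, the base $\theta$ cannot be improved even if all future arrivals are known. With one, the optimal base is strictly smaller. It is obtained in closed form for every $r$ above an explicit critical rate, which is less than $\lambda$. For the penalty $\Delta^p$ with $p\ge1$ and $\theta\le1$, the optimal causal and clairvoyant losses are further determined up to constant factors, uniformly in $B$ and in $\theta$ bounded away from zero.

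## I. Introduction

The age of information (AoI) $\Delta(t)$ is the time since the newest packet held by a receiver was generated [2]. When the transmitter harvests its energy, a basic design question is how fast the cost of staleness falls as the battery grows.

Zheng, Zhou, Jiang and Niu [1] answer this question for two work-conserving disciplines, first-come-first-served (FCFS) and last-come-first-served (LCFS). With negligible service time and an infinite data buffer, the average penalty exceeds its limit by a constant times $\theta^B$. The base $\theta$ is the same for both disciplines and for all three penalties they consider. Is $\theta^B$ a limit of the system, or only of these disciplines?

Refs. [3], [4] analyze other fixed disciplines with random packet arrivals. Optimal policies have mainly been studied for sensors that generate packets at will [5]–[7]. In particular, Ref. [7] proves that threshold policies are optimal for non-linear penalties. Ref. [8] uses age thresholds to drop random packets with a unit or infinite battery, and Ref. [9] minimizes an age hitting probability through a Markov decision process. To our knowledge, the optimal dependence on $B$ in the model of [1] has not been determined.

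Outside AoI, Ref. [10] studies how utility and outage scale with the battery, and Ref. [11] shows that future information changes the scaling of delay in admission control. Refs. [12], [13] find regret exponents that are governed by the frequency of nearly indifferent decisions, a mechanism that also appears here.

The contributions are as follows.

1. For every penalty satisfying the growth condition of Section II and every $r$ above an explicit critical rate, the optimal base of the decay is found in closed form. It depends on the penalty only through the grace period, and is the same for causal and clairvoyant transmitters. Below the critical rate, the loss does not vanish.
2. For the penalty $\Delta^p$ with $p\ge1$ and $\theta\in[\theta_0,1]$, both optimal losses are found up to constants depending only on $p$ and $\theta_0>0$. The causal loss changes form at $p=2$. For the average AoI, knowing the future reduces the loss by a factor of order $B\log B$ at fixed $\theta<1$, but only $\log B$ at $\theta=1$.

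Section II gives the model. Sections III and IV treat general and power penalties. Section V evaluates an example, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Status Update Model

Status packets are generated by a Poisson process of rate $\lambda$, and transmissions take no time. Unlike in [1], the transmitter may idle, and may store or discard any packets. Let $a(t)$ be the age of the freshest packet generated so far. Then $\Delta(t)\ge a(t)$, and we take $\Delta(0)=a(0)=0$. Let $I(t)$ be the indicator that the freshest packet is undelivered.

### B. Energy Model

Energy packets arrive by an independent Poisson process of rate $r$, and $\theta=\lambda/r$. Each transmission uses one energy packet. The battery has capacity $B\ge2$, starts full, and loses any energy that arrives while it is full. Its level is $b(t)$. In any time interval, the number of transmissions is thus at most $B$ plus the number of energy arrivals.

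### C. Objective Functions

A penalty $g\not\equiv0$ is non-decreasing and right-continuous, with $g(0)=0$ and $g(x)=O(e^{\alpha x})$ for some $\alpha<\min\{\lambda,r\}$. Its *grace period* is
$$\beta=\inf\{x:g(x)>0\}.$$
The linear and exponential penalties of [1] have $\beta=0$. The step penalty $\mathbf 1\{\Delta\ge\beta\}$, whose average is the violation probability, has grace period $\beta$.

Unlimited energy would give $\Delta=a$. The *excess penalty* of a schedule is therefore $X_T=\int_0^T[g(\Delta(t))-g(a(t))]\,dt$. Define
$$\mathcal E_B=\inf_{\text{causal policies}}\limsup_{T\to\infty}\frac{\mathbb E X_T}{T},\qquad 
\widehat{\mathcal E}_B=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\inf_{\text{schedules}}X_T\Big].$$
Causal policies may be randomized. The second quantity describes a *clairvoyant* transmitter, which knows both arrival processes in advance. Clearly $\widehat{\mathcal E}_B\le\mathcal E_B$.

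**Lemma 1.** *If a causal policy transmits only the freshest packet, and each packet at most once, then*
$$\int_0^T\mathbb E[g(\Delta(t));\,b(t)=0]\,dt\le C_g\int_0^T\mathrm P\{b(t)\le1\}\,dt,$$
*where $C_g=\int_0^\infty(1+rx)e^{-rx}\,dg(x)<\infty$.*

**Proof:** See Appendix A.

## III. General Penalty Functions

The *threshold policy* sends the freshest packet as soon as $\Delta(t)\ge\beta$, $I(t)=1$ and $b(t)>0$. It incurs excess penalty only while the battery is empty. The same rule with unlimited energy is called the *reference schedule*.

A *leader* is a packet generated more than $\beta$ after its predecessor. The reference schedule sends each leader on arrival, so the leaders divide time into i.i.d. *cycles*. Let $L$ be the length of a cycle, $M$ its number of reference transmissions and $R$ its number of energy arrivals. Leaders have rate $\lambda e^{-\lambda\beta}$, so $\mathbb EL=e^{\lambda\beta}/\lambda$. Put $\Phi(s)=\mathbb E s^{R-M}$ for $0<s\le1$.

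The packets of a cycle form a component of a one-dimensional Poisson geometric graph, and $M-1$ is the number of greedy hops across it. The component length is studied in [14] and the hop count in [15]. Here their joint transform is needed. Define
$$\eta=r(1-s),\quad \kappa=\frac{\lambda}{\lambda+\eta},\quad q=e^{-(\lambda+\eta)\beta},\quad d=\frac{\eta-\lambda}{2},\quad \mu=\frac{\lambda\sqrt q}{s},$$
$$\omega=\sqrt{d^2-\mu^2},\qquad z_\pm=\cosh\frac{\omega\beta}{2}\pm\frac{\mu-d}{\omega}\sinh\frac{\omega\beta}{2},$$
$$\Gamma(s)=\frac{\lambda q^{3/2}\,z_+}{s\,z_-\left[q(1-s)+s^2(1+\eta/\lambda)\right]}.\tag{1}$$
The numbers $z_\pm$ are real even when $\omega$ is imaginary, and are defined by continuity at $\omega=0$. The value $\lambda_\beta=\Gamma(1)$ does not depend on $r$.

**Lemma 2.** *The set $\{\Phi<\infty\}$ is open in $(0,1]$, and $\Phi$ is continuous on it. For $s<1$ in this set, $z_-\ne0$ and*
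$$\Phi(s)-1=(1-s)\,\frac{\kappa q(1-s)+s^2}{\lambda q+s^2\eta}\,\big(\Gamma(s)-r\big).\tag{2}$$
*Moreover, $\lambda_\beta=\mathbb EM/\mathbb EL$.*

**Proof:** See Appendix B.

**Theorem 1.** *Let $g$ be a penalty as in Section II-C, with grace period $\beta$.*

1. *If $r>\lambda_\beta$, the equation $\Gamma(s)=r$ has a largest root $\sigma$ in $(0,1)$, and*
$$\lim_{B\to\infty}\mathcal E_B^{1/B}=\lim_{B\to\infty}\widehat{\mathcal E}_B^{\,1/B}=\sigma.$$
*The threshold policy attains this base.*
2. *If $r<\lambda_\beta$, then $\inf_B\widehat{\mathcal E}_B>0$.*
3. *If $\beta=0$, then $\lambda_\beta=\lambda$, and $\sigma=\theta$ in part 1. If $\beta>0$, then $\lambda_\beta<\lambda$, and $\sigma<\theta$ in part 1.*

**Proof:** See Appendix C.

Thus the base found in [1] is optimal for the linear and exponential penalties, but not for the violation probability. The latter can approach its ideal value $e^{-\lambda\beta}$ exponentially fast even when $\lambda_\beta<r\le\lambda$. The shape of $g$ beyond $\beta$ has no effect on the base.

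## IV. Power Penalty Functions

The shape of the penalty and the knowledge of the future appear in the factor in front of the exponential. Let $g(x)=x^p$ with $p\ge1$. For $0<u\le1$, define
$$\psi_p(u)=\begin{cases}u,&1\le p<2,\\ u/\log(e/u),&p=2,\\ u^{p/2},&p>2.\end{cases}$$
This function is increasing, and
$$\psi_p(Au)\le A^p\psi_p(u)\quad\text{for }1\le A\le1/u.\tag{3}$$
In particular $\psi_p(u)\ge u^p$. Fix $\theta_0\in(0,1)$. In this section and Appendices D–F, the positive constants $c,C$, and those implied by $\asymp$, depend only on $p$ and $\theta_0$.

**Theorem 2.** *Let $g(x)=x^p$ with $p\ge1$. For all $\theta\in[\theta_0,1]$ and $B\ge2$, with $\rho=\max\{1-\theta,1/B\}$,*
$$\mathcal E_B\asymp\lambda^{-p}\rho\,\theta^B\,\psi_p(\rho),\qquad 
\widehat{\mathcal E}_B\asymp\lambda^{-p}\rho\,\theta^B\,\psi_{p+1}(1/B).$$

**Proof:** See Appendix F.

For comparison, with $p=1$ and a fixed buffer capacity, the FCFS formula [1, Theorem 1] gives an excess of order $\lambda^{-1}\rho\theta^B$. This order is $1/(\lambda B)$ in the limit $\theta\to1$. Table I lists the optimal orders.

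**Table I.** Order of the optimal excess penalty as $B\to\infty$, for fixed $\lambda$ and $\theta$.

| | Causal, $\theta<1$ | Clairvoyant, $\theta<1$ | Causal, $\theta=1$ | Clairvoyant, $\theta=1$ |
|---|---|---|---|---|
| $p=1$ | $\theta^B$ | $\theta^B/(B\log B)$ | $B^{-2}$ | $1/(B^2\log B)$ |
| $1<p<2$ | $\theta^B$ | $\theta^BB^{-(p+1)/2}$ | $B^{-2}$ | $B^{-(p+3)/2}$ |
| $p=2$ | $\theta^B$ | $\theta^BB^{-3/2}$ | $1/(B^2\log B)$ | $B^{-5/2}$ |
| $p>2$ | $\theta^B$ | $\theta^BB^{-(p+1)/2}$ | $B^{-(p+2)/2}$ | $B^{-(p+3)/2}$ |

Foresight helps in two ways. Knowing when a packet will be superseded replaces $p$ by $p+1$. Knowing which drains will empty the battery replaces $\rho$ by $1/B$.

The proof uses two lemmas. Rescale time so that $\lambda+r=1$, which accounts for the factor $\lambda^{-p}$. Merge the two arrival processes into *events* at times $e_1<e_2<\cdots$, with $e_0=0$. The gaps $\xi_k=e_k-e_{k-1}$ are i.i.d. Exp(1). Independently of all gaps, each event is a status packet (type P) with probability $\lambda$, and otherwise an energy packet (type E). Define
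$$Y(x,x')=(x+x')^p-x'^p,\qquad W(x,x')=\int_0^{x'}Y(x,t)\,dt.$$
Both are non-decreasing in each argument. For a packet generated $x$ after a delivered one, $Y$ is the excess penalty rate after holding it for time $x'$, and $W$ is the accumulated excess. Let $F$ and $\widehat F$ be the CDFs of $Y(\xi_1,\xi_2)$ and $W(\xi_1,\xi_2)$. They are continuous and strictly increasing on $[0,\infty)$.

**Lemma 3.** *For $0<u\le1/2$, $F^{-1}(u)\asymp\psi_p(u)$ and $\widehat F^{-1}(u)\asymp\psi_{p+1}(u)$. With $\gamma=1/(p+1)$ and $t,y\in(0,1]$, we have $F(ty)\le Ct^\gamma F(y)$ and $\widehat F(ty)\le Ct^\gamma\widehat F(y)$.*

**Proof:** See Appendix D.

Group the events into consecutive *blocks* of three. A *thinned queue* has a level in $\{0,\dots,m\}$, where $m\in\{B,B+1\}$. It moves up at an E and down at a P, and stays in place if the move would leave this range. There is one exception: in a PPP block starting at level $j$, the third move is cancelled with probability $\chi_j$, independently of earlier blocks. We require $\chi_j=0$ unless $4\le j\le m/2$.

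**Lemma 4.** *Let $\theta\in[\theta_0,1]$. The long-run fraction $P(j)$ of events that find a thinned queue at level $j$, which is also the fraction of time spent there, satisfies*
$$P(j)\le C\rho\,\theta^{B-j}\exp\Big(-c_0\sum_{i\ge j+3}\chi_i\Big),$$
*where $C$ and $c_0>0$ depend only on $\theta_0$.*

**Proof:** See Appendix E.

## V. Numerical Analysis

Take $r=1\,\mathrm s^{-1}$, $\lambda=0.8\,\mathrm s^{-1}$ and the step penalty with $\beta=2\,\mathrm s$. Evaluating Eq. (1) gives $\lambda_\beta\approx0.512\,\mathrm s^{-1}$, so about 64% of the packets suffice to reach the ideal violation probability. It also gives $\sigma\approx0.295$, against $\theta=0.8$ for the disciplines of [1]. As the tolerated excess tends to zero, the threshold policy therefore needs a battery smaller by the factor $\log\sigma/\log\theta\approx5.5$.

## VI. Conclusions and Future Work

With Poisson arrivals, negligible service time and $\theta<1$, the base $\theta$ is optimal exactly for those penalties of Section II-C that have no grace period. Otherwise a threshold policy attains a smaller, optimal base given in closed form. Foresight never changes the base, although it changes the order of the loss for power penalties. The sharp constants in Theorem 2, the prefactors for $\beta>0$, and non-negligible service times remain open.

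## Appendix A: Proof of Lemma 1

Suppose that $\Delta(t)\ge x$, so that $x\le t$. No packet generated in $(t-x,t]$ has been sent by time $t$. Hence this window contains at most one transmission, that of the packet which was freshest at $t-x$. If also $b(t)=0$, then $b(t-x)\le1$, and since $B\ge2$ the window contains at most one energy arrival. These two events are independent, so
$$\mathrm P\{\Delta(t)\ge x,\ b(t)=0\}\le(1+rx)e^{-rx}\,\mathrm P\{b(t-x)\le1\}.$$
Integrating against $dg(x)\,dt$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

If $\beta=0$, then $M=1$ and $\Phi(s)=\kappa/s$, and the claims follow by substitution. Let $\beta>0$.

After the reference schedule sends a packet of age $x$, call $w=\beta-x$ its *state*. Each cycle starts in state $\beta$. If packets arrive during the next $w$ seconds, the last of them is sent at the end of that window. Its age $y$ has density $\lambda e^{-\lambda y}$ on $(0,w)$. Otherwise the next packet is a leader.

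Let $f(w)=\mathbb E_w[s^{-M}e^{-\eta L}]$, where $M$ and $L$ now refer to the rest of the cycle, including the current transmission. Since $\mathbb E[s^R\mid\text{status arrivals}]=e^{-\eta L}$, we have $\Phi(s)=f(\beta)$. Also $f=\sum_{n\ge0}\mathcal T^nf_0$, where
$$f_0(w)=\frac\kappa s e^{-(\lambda+\eta)w},\qquad 
(\mathcal Th)(w)=\frac{e^{-\eta w}}{s}\int_0^w\lambda e^{-\lambda y}h(\beta-y)\,dy.$$

For $h\ge0$ in $C[0,\beta]$, we have $\|\mathcal Th\|_\infty\le e^{\eta\beta}(\mathcal Th)(\beta)$. As $f_0$ is bounded away from zero, $\Phi(s)<\infty$ implies $\|\mathcal T^n\|<1$ for some $n$. This inequality persists near $s$, where the series then converges uniformly. This proves openness and continuity, and shows that $f$ is continuous.

Put $u(w)=e^{\eta w}f(w)$. The equation $f=\mathcal Tf+f_0$ becomes
$$su'(w)=\lambda e^{-\eta\beta}e^{(\eta-\lambda)w}u(\beta-w)-\lambda\kappa e^{-\lambda w},\qquad su(0)=\kappa.$$
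By substitution, one solution of the differential equation is $A(s\eta e^{-\lambda w}+\lambda qe^{\eta w})$, with $A=\kappa/(\lambda q+s^2\eta)$.

Write a homogeneous solution as $e^{dw}z(w-\beta/2)$. Then $z'(t)=-d\,z(t)+\mu z(-t)$. The pair $(z(t),z(-t))$ solves a linear system, so $z$ is determined by $D=z(0)$:
$$z(t)=D\Big[\cosh\omega t+\frac{\mu-d}{\omega}\sinh\omega t\Big].$$
The condition $su(0)=\kappa$ reads $sDz_-=A\lambda q(1-s)$. For $s<1$ it forces $z_-\ne0$, and
$$\Phi(s)=e^{-\eta\beta}u(\beta)=A\Big[\lambda q+s\eta q+\frac{\lambda q^{3/2}(1-s)z_+}{sz_-}\Big].$$
Subtracting $1=A(\lambda q+s^2\eta)(1+\eta/\lambda)$ gives Eq. (2).

Finally, $\Phi$ is finite near $1$. Dividing Eq. (2) by $1-s$ and letting $s\uparrow1$ yields
$$\mathbb EM-r\,\mathbb EL=\mathbb EL\,\Big(\lim_{s\uparrow1}\Gamma(s)-r\Big).$$
The numbers $z_\pm$ cannot both vanish: that would require $\cosh(\omega\beta/2)=0$ and $\mu=d$, whereas $\mu=d$ gives $\omega=0$. Since the limit is finite, $z_-\neq0$ at $s=1$, and $\Gamma(1)=\mathbb EM/\mathbb EL$. ∎

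## Appendix C: Proof of Theorem 1

**The root.** Let $r>\lambda_\beta$, so that $\mathbb ER>\mathbb EM$. The function $\Phi$ is strictly convex in $\log s$ where it is finite. It equals $1$ at $s=1$, is less than $1$ just below $s=1$, and tends to infinity as $s\to0$. Put $\sigma=\inf\{s:\Phi(s)\le1\}$. Fatou's lemma gives $\Phi(\sigma)\le1$, and Lemma 2 then gives $\Phi(\sigma)=1$. Thus $\Phi>1$ on $(0,\sigma)$ and $\Phi<1$ on $(\sigma,1)$. By Eq. (2), $\sigma$ is the largest root of $\Gamma=r$ in $(0,1)$.

**Upper bound.** We use an exponential bound in the manner of Kingman [16]. Fix $s\in(\sigma,1)$, and let $\tau_0=0<\tau_1<\cdots$ be the reference transmission times. The operator $\mathcal Kh=\mathcal Th+h(\beta)f_0$ satisfies $(\mathcal K^n1)(w)=\mathbb E_w[s^{-n}e^{-\eta\tau_n}]$. For some $\delta>0$,
$$\mathcal Kf=f-(1-\Phi(s))f_0\le(1-\delta)f.$$
Since $f$ is bounded above and away from zero,
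$$\sup_w\mathbb E_w[s^{-n}e^{-\eta\tau_n}]\le C_s(1-\delta)^n.\tag{4}$$

Let $t_1<t_2$ be consecutive transmission times of the threshold policy, and let $v$ be the generation time of the packet sent at $t_1$. By time $t_1$, the reference schedule has sent nothing newer than $v$. At $t_2$ we have $t_2\ge v+\beta$, and a newer packet exists. Hence the reference schedule transmits in $(t_1,t_2]$.

Let $B\ge3$ and $b(t)\le1$. Since the battery was last full, transmissions have exceeded energy arrivals by at least $B-1$. Write $R(\cdot)$ for the number of energy arrivals in an interval. By the previous paragraph, there are $i,n$ with $\tau_{i+n}\le t<\tau_{i+n+1}$ and $n+1-R(\tau_i,t]\ge B-2$. Therefore
$$\mathbf 1\{b(t)\le1\}\le s^{B-2}\sum_{i,n\ge0}\mathbf 1\{\tau_{i+n}\le t<\tau_{i+n+1}\}\,s^{R(\tau_i,t]-n-1}.$$
Averaging over the energy process replaces $s^{R(\tau_i,t]}$ by $e^{-\eta(t-\tau_i)}$. Its integral over $t\ge\tau_{i+n}$ is $\eta^{-1}e^{-\eta(\tau_{i+n}-\tau_i)}$. Apply Eq. (4) at each $\tau_i\le T$; the mean number of these is at most $1+\lambda T$. This gives
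$$\int_0^T\mathrm P\{b(t)\le1\}\,dt\le C_s'\,s^B(1+\lambda T).$$
By Lemma 1, the threshold policy has average excess $O(s^B)$. Now let $s\downarrow\sigma$.

**Cost of an underserved cycle.** First let $\beta>0$, and let the packets of a cycle be generated at $0=t_0<\dots<t_n$. Almost everywhere on $[0,t_n+\beta]$, $g(a(t))=0$. If $S$ is the set of these packets that is delivered during the cycle, the excess is at least
$$J(S)=\int_0^{t_n+\beta}g\big(t-\max\{v\in S\cup\{-\beta\}:v\le t\}\big)\,dt.$$
This vanishes only if the intervals $[v,v+\beta]$, $v\in S$, cover $[0,t_n+\beta]$. The reference schedule always extends the cover as far as possible, so by induction every cover has at least $M$ members. Thus $J_*=\min_{|S|<M}J(S)>0$.

Call a cycle *good* if $M,R\le1/\delta$ and $J_*\ge\delta$. For $\beta=0$, replace the last condition by $L\ge\delta$. In that case a good cycle with no transmission, preceded by a good cycle, costs at least $\int_0^\delta[g(t+\delta)-g(t)]\,dt>0$.

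In both cases, a good cycle that follows a good cycle and contains fewer than $M$ transmissions costs at least some $\varepsilon_\delta>0$. Almost every cycle is good for all sufficiently small $\delta$.

**Lower bound.** Fix $s<\sigma$. By monotone convergence, $\Phi_\delta(s)=\mathbb E[s^{R-M};\text{good}]>1$ for some $\delta$. As $\Phi_\delta(1)<1$, there is $s'\in(s,1)$ with $\Phi_\delta(s')=1$. Tilt the law of a cycle by the density $(s')^{R-M}\mathbf 1\{\text{good}\}$. By convexity, $M-R$ has a positive tilted mean $\nu$.

Fix $\epsilon>0$ and put $k=\lceil(1+\epsilon)B/\nu\rceil$. Under the tilted law, the sum of $M-R$ over $k$ cycles lies in $(B,(1+2\epsilon)B]$ with probability tending to one. Hence, for large $B$,
$$\mathrm P\Big\{k\text{ given cycles are good and }\sum(M-R)>B\Big\}\ge\tfrac12s^{(1+2\epsilon)B}.$$
On this event, every schedule underserves one of the $k$ cycles. Divide the cycles into groups of $k+1$, and require the first of a group to be good as well. The renewal-reward theorem gives
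$$\widehat{\mathcal E}_B\ge\frac{\varepsilon_\delta\,\mathrm P\{\text{good}\}}{2(k+1)\mathbb EL}\,s^{(1+2\epsilon)B}.$$
Taking $B$-th roots, and then letting $\epsilon\downarrow0$ and $s\uparrow\sigma$, proves part 1.

**Part 2.** If $r<\lambda_\beta$, choose $\delta$ so that $\mathbb E[M;\text{the cycle and its predecessor are good}]>\mathbb ER$. By the law of large numbers, the total shortfall of transmissions in such cycles grows at least linearly, at a rate independent of $B$. Each cycle accounts for at most $1/\delta$ of this shortfall. Hence a fixed positive fraction of all cycles costs at least $\varepsilon_\delta$.

**Part 3.** For $\beta=0$, we have $\Gamma(1)=\lambda$, and the equation $\kappa/s=1$ has roots $1$ and $\theta$.

For $\beta>0$, let $N(t)$ count the status packets in $(0,t]$. Then $M\le N(L)$, with strict inequality with positive probability, so $\lambda_\beta<\lambda$. If $\theta\ge1$, then $\sigma<\theta$ trivially. If $\theta<1$, stop the positive martingale $\theta^{-N(t)}e^{-(r-\lambda)t}$ at $L$ to obtain
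$$\Phi(\theta)<\mathbb E\big[\theta^{-N(L)}e^{-(r-\lambda)L}\big]\le1.$$
Hence $\sigma<\theta$. ∎

## Appendix D: Proof of Lemma 3

We have $Y\asymp x(x+x')^{p-1}$ and $W\asymp xx'(x+x')^{p-1}$. On $\{x\le x'\}$, these are of order $x\,x'^{\,\ell-1}$ with $\ell=p$ and $\ell=p+1$, respectively. For $y\le1$,
$$\mathrm P\{\xi_1\le\xi_2,\ \xi_1\xi_2^{\ell-1}\le y\}\asymp\int_0^\infty\min\{t,yt^{1-\ell}\}e^{-t}dt\asymp\varphi_\ell(y),$$
where $\varphi_\ell(y)$ equals $y$ for $\ell<2$, $y\log(e/y)$ for $\ell=2$, and $y^{2/\ell}$ for $\ell>2$. The last step splits the integral at $t=y^{1/\ell}$.

The region $\{x>x'\}$ contributes $O(y^{2/p})=O(\varphi_p(y))$ to $F$. By symmetry it contributes half of $\widehat F$. Hence $F\asymp\varphi_p$ and $\widehat F\asymp\varphi_{p+1}$ on $(0,1]$. The claims follow from $\varphi_\ell(\psi_\ell(u))\asymp u$ and $\varphi_\ell(ty)\le Ct^\gamma\varphi_\ell(y)$. ∎

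## Appendix E: Proof of Lemma 4

The proof bounds ratios of neighboring stationary probabilities, as is done for power-delay tradeoffs in [17].

The levels at block starts form an irreducible Markov chain, with stationary law $P_0$. A block EPE moves $j<m$ to $j+1$, and a block PEP moves $j>0$ to $j-1$. Each has probability at least $\lambda^3$, so $P_0(j\pm1)\ge\lambda^3P_0(j)$. Consequently, for $j\le m-2$,
$$P(j)\le\sum_{|i-j|\le2}P_0(i)\le CP_0(j+2).$$
Balancing the moves between levels $j-1$ and $j$ gives
$$rP(j-1)=\lambda P(j)-\tfrac13\lambda^3\chi_{j+2}P_0(j+2).$$
Thus $P(j-1)\le\theta e^{-c_0\chi_{j+2}}P(j)$ for all $j\ge1$, and $P(j-1)=\theta P(j)$ for $j>m/2$. Since $\theta^{1/\rho}\ge c$ and $1/\rho\le m$, the equality gives $P(m)\le1/\sum_{i\le m/2}\theta^i\le C\rho$. Iterating the inequality down from $m$ proves the bound.

Event and time fractions agree because the gap following an event is independent of the level reached at that event. ∎

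## Appendix F: Proof of Theorem 2

### 1) Trials

Put $n=\lceil1/\rho\rceil\le B$. In steps 1–3, let $m=B+n+1$, so that $\sum_{j=0}^m\theta^j\le3/\rho$. Let $Z$ be the queue on $\{0,\dots,m\}$ that moves up at each P and down at each E whenever it can. It does not depend on the policy.

A *trial* starts when $Z$ moves from $0$ to $1$, and ends when $Z$ next hits $0$ or $m$. It *succeeds* if it ends at $m$. Trials occur at rate $\nu\ge\lambda\rho/3$. Let $H(j)$ be the probability of success from level $j$. The gambler's ruin formulas give, for $0<j<m$,
$$H(1)=\frac{\theta^{m-1}}{\sum_{i<m}\theta^i}\ge c\rho\theta^B,\qquad H(j)\le\theta^{m-j},\qquad \lambda H(j+1)\le H(j).$$

Let $V(j)$ be the mean number of visits of a trial to level $j$. From $j$, the walk reaches $0$ without returning with probability $r/\sum_{i<j}\theta^i\ge\rho/6$. A trial reaches $j$ with probability $H(1)/H(j)$. Hence
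$$V(j)H(j)\le6nH(1).\tag{5}$$

Call a packet *missed* if it is undelivered when its successor arrives. In a successful trial, status packets outnumber energy packets by $m$. Leaving out the last packet, every schedule therefore misses at least $m-1-B=n$ packets of the trial.

### 2) Clairvoyant lower bound

A missed packet at event $k$ costs at least $W(\xi_k,\xi_{k+1})$ on $(e_k,e_{k+1})$. Let $Q$ count the events $k$ of a trial, other than its last, with $W(\xi_k,\xi_{k+1})\le y$. A successful trial costs at least $y(n-Q)$ under every schedule.

The gaps are independent of the types, so Eq. (5) gives
$$\mathbb E[Q;\text{success}]=\widehat F(y)\sum_{0<j<m}V(j)H(j)\le6mnH(1)\widehat F(y).$$
Choose $y$ with $\widehat F(y)=1/(12m)$. Then $\widehat{\mathcal E}_B\ge\nu ynH(1)/2\ge c\rho\theta^By$. By Lemma 3 and Eq. (3), $y\ge c\psi_{p+1}(1/B)$.

### 3) Causal lower bound

For $e_k\le t<e_{k+1}$, let $k'\le k$ index the latest status packet, and put $Y_t=Y(\xi_{k'},t-e_k)$. By monotonicity of $Y$, the excess penalty rate is at least $I(t)Y_t$.

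Under a causal policy, misses occur with intensity $\lambda I(t-)$. After a miss that moves $Z$ from $j$ to $j+1$ within a trial, the trial succeeds with conditional probability $H(j+1)\le H(j)/\lambda$. Counting the misses in successful trials gives
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathbf 1_{\rm trial}\,I\,H(Z)\,dt\ge\nu nH(1).\tag{6}$$
For $0<y\le1$, we have pointwise
$$yIH(Z)\le IY_t+yH(Z)\mathbf 1\{Y_t\le yH(Z)\}.\tag{7}$$

The last term does not depend on the policy. Given the types, $\xi_{k'}$ and $\xi_{k+1}$ are independent Exp(1) variables. The mean time in $[e_k,e_{k+1})$ during which $Y_t\le y'$ is thus
$$\int_0^\infty e^{-t}\,\mathrm P\{Y(\xi_1,t)\le y'\}\,dt=F(y').\tag{8}$$
By Eq. (5) and Lemma 3, the time average of $\mathbf 1_{\rm trial}H(Z)\mathbf 1\{Y_t\le yH(Z)\}$ is at most
$$6\nu nH(1)\sum_{i=1}^{m-1}F(y\theta^i)\le C\nu nH(1)F(y)\sum_{i=1}^{m-1}\theta^{\gamma i}\le C_1\nu nH(1)\frac{F(y)}\rho.$$
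Choose $y$ with $F(y)=\rho/(2C_1)$, enlarging $C_1\geq1$ so that $y\le1$. Eqs. (6) and (7) then give
$$\mathcal E_B\ge\nu ynH(1)/2\ge c\rho\theta^B\psi_p(\rho).$$

### 4) Causal upper bound

Fix an integer $D\ge2$ with $c_0D\ge p+1$. Put $\chi_j=D/j$ for $2D\le j\le1/(2\rho)$, and $\chi_j=0$ otherwise. A repulsion from the empty state that is inversely proportional to the stock also appears in [13]. Let $y_j=F^{-1}(\chi_j)$, and define the *level* as $b+1-I$.

The policy sends the freshest packet whenever it is undelivered and $b>0$, with one exception. Suppose a block starts at level $j$ with $\chi_j>0$, and its first two events are status packets. The second packet is then held until the next event, or until $\Delta^p-a^p\ge y_j$ if that happens first.

If a third packet arrives during the hold, it replaces the held one and a transmission is saved. Given PPP, this has probability $F(y_j)=\chi_j$. The level is therefore a thinned queue with $m=B+1$. Since $\sum_{i\ge j+3}\chi_i\ge D\log\frac1{(j+1)\rho}-C$, Lemma 4 gives
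$$P(j)\le C\rho\theta^B\big((j+1)\rho\big)^{p+1},\qquad 0\le j\le\max\{2,1/(2\rho)\}.$$

Excess penalty accrues only during holds and while $b=0$. By Eq. (8), a hold in a block starting at level $j$ has mean cost at most $y_j\chi_j$. Lemma 3 and Eq. (3) give $y_j\le C(j\rho)^{-p}\psi_p(\rho)$. Hence the holds cost at most
$$\sum_jP(j)y_j\chi_j\le C\rho\theta^B\psi_p(\rho)\sum_{1\le j\le1/(2\rho)}\rho\le C\rho\theta^B\psi_p(\rho)$$
per unit time. By Lemma 1, the empty battery costs at most
$$C\sum_{j\le2}P(j)\le C\rho^{p+2}\theta^B\le C\rho\theta^B\psi_p(\rho).$$

### 5) Clairvoyant upper bound

Consider the first $3\lceil T\rceil$ events. They cover $[0,T]$ except with exponentially small probability, and the exception is negligible because $X_T\le T^{p+1}$. Below, a *rate* is the upper limit of an expected total divided by the number of events.

Call a set of packets *feasible* if the battery allows all of them to be sent on arrival. Form a network by joining consecutive events with arcs of capacity $B$. The initial charge and the energy arrivals are its sources, and the status packets are unit sinks. The feasible sets are the sets of sinks that one flow can saturate. In any directed network with integer capacities, such sets form a matroid [18]. In particular, every maximal feasible subset of a given set has maximum size.

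Call the packet at event $k$ *optional* if it is the middle of a PPP block and its *weight* $W(\xi_k,\xi_{k+1})$ is at most $1$. All other packets are *essential*. Scan the essential packets chronologically, and then the optional ones by decreasing weight. Accept each packet that keeps the accepted set feasible, and send the accepted packets on arrival.

For $0<y\le1$, let $\mathcal A_y$ consist of the essential packets and the optional packets of weight above $y$. The scan accepts a maximum feasible subset of $\mathcal A_y$. To bound the number rejected, compare with the following rule. It skips each optional packet of weight at most $y$ whose block starts with $4\le b\le B/2$, and sends every other packet that finds $b>0$.

The battery level under this rule is a thinned queue with $m=B$ and $\chi_j=\widehat F(y)$ on $[4,B/2]$, except that the second move of a block is cancelled instead of the third. This difference does not affect which packets find the battery empty, and only those members of $\mathcal A_y$ go unsent. By Lemma 4, the scan therefore rejects members of $\mathcal A_y$ at rate at most
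$$C\rho\theta^Be^{-cB\widehat F(y)}.\tag{9}$$

Integrating Eq. (9) over $y\in(0,1)$ bounds the rate of the total weight of rejected optional packets. Put $y_0=\psi_{p+1}(1/B)$. By Appendix D, $B\widehat F(y)\ge c(y/y_0)^\gamma$ for $y_0\le y\le1$. The integral is thus at most
$$C\rho\theta^B\psi_{p+1}(1/B).\tag{10}$$

Now consider the interval between a packet and its successor. It costs nothing if the packet is accepted. It costs exactly the packet's weight if the packet is optional and rejected and its predecessor is accepted. In each remaining interval, the packet or its predecessor is a rejected essential packet. By Eq. (9) with $y=1$, these intervals occur at rate at most $C\theta^Be^{-c_1B}$, for some $c_1>0$.

A packet that immediately follows an energy arrival is essential and is always accepted. Hence $\Delta$ never exceeds the time since the latest pattern EP, or since time $0$ if there is none. The costs of the intervals therefore have uniformly bounded moments of every order. By Hölder's inequality, the remaining intervals have cost rate at most
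$$C_\epsilon\big(\theta^Be^{-c_1B}\big)^{1-\epsilon}\le C\theta^Be^{-c_1B/2},$$
for a small $\epsilon$ depending only on $p$ and $\theta_0$. Since $\rho\psi_{p+1}(1/B)\ge B^{-p-2}$, this is at most a constant times the bound (10). ∎
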